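# A Short Proof of SDP Integrality Gaps with Local ℓ₁-Embeddability

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorems of Khot and Saket on the SDP relaxations of MAXIMUM CUT and non-uniform SPARSEST CUT strengthened by $t$ rounds of Sherali-Adams constraints. For all sufficiently large $n$ and $t\le\frac12(\log\log n)^{1/6}$, we obtain weighted $n$-vertex instances with gap $\alpha_{GW}^{-1}-o(1)$ for the first problem and $\Omega((\log\log n)^{1/12})$ for the second. We also obtain an $n$-point negative type metric that needs distortion $\Omega((\log\log n)^{1/12})$ in $\ell_1$, although its $t$-point subsets embed isometrically. The original theorems have $\log\log\log n$ in place of $\log\log n$.

The vertex set is a quotient of a hypercube, and both parts of the solution come from one random cut of that hypercube. Summing the cut over orbits gives the vectors. Evaluating it on suitable orbit representatives gives the local distributions, after a small correction. Two analytic results are quoted, hypercontractivity and Majority Is Stablest, and both are used only to bound integral solutions.

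## 1 Introduction

The standard semidefinite relaxations of cut problems replace the sign of each vertex by a unit vector. One can tighten them by asking that, on every set of $t$ vertices, the inner products be those of a true distribution over cuts. Khot and Saket [KS09] proved that large integrality gaps survive this tightening for slowly growing $t$. Most of their work goes into making a vector solution agree with a separately constructed family of local distributions. In this paper the two come from the same random object, and their agreement is a short calculation.

### SDP Augmented with Sherali-Adams LP

A solution consists of a unit vector for each vertex and a distribution over cuts of each set of at most $t$ vertices. The distributions must agree on overlaps, and their pair correlations must equal the inner products. For $t\ge3$, the squared distances between the vectors then form a metric whose $t$-point subsets embed isometrically into $\ell_1$.

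### MAXIMUM CUT

The basic SDP has gap at most $\alpha_{GW}^{-1}$, where $\alpha_{GW}\approx0.878$ [GW95], and this is tight [FS02]. Khot and Vishnoi [KV05] showed that it remains tight with triangle inequalities. Khot and Saket [KS09] extended this to order $(\log\log\log n)^{1/6}$ Sherali-Adams rounds. We prove the following.

**Theorem (Informal).** *On weighted $n$-vertex graphs, the MAXIMUM CUT SDP with $\frac12(\log\log n)^{1/6}$ Sherali-Adams rounds has integrality gap $\alpha_{GW}^{-1}-o(1)$.*

### SPARSEST CUT

The first super-constant gap for the SDP with triangle inequalities is also due to [KV05]. For non-uniform demands, [KS09] gave a gap of $\Omega((\log\log\log n)^{1/13})$ with order $(\log\log\log n)^{1/6}$ rounds. The solution we build for MAXIMUM CUT yields this result too, with no change of parameters.

**Theorem (Informal).** *For non-uniform SPARSEST CUT on $n$ vertices, the SDP with $\frac12(\log\log n)^{1/6}$ Sherali-Adams rounds has integrality gap $\Omega((\log\log n)^{1/12})$. The metric of the SDP solution needs distortion of this order to embed into $\ell_1$.*

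### Gaps via Unique Games

The closest earlier works are [KS09] and that of Raghavendra and Steurer [RS09a]. Both start from the UNIQUE GAMES instance of [KV05].

The proof in [KS09] partitions a low-dimensional sphere at many radii and builds vectors from many tensor powers. It shows that for each pair of vertices the two constructions nearly agree at all but two scales, then averages over scales and corrects the error.

The proof in [RS09a] composes the instance with an alphabet reduction to get a UNIQUE GAMES gap for $\Omega((\log\log n)^{1/4})$ rounds. Further reductions transfer this gap to other problems. Barak et al. [BGH+11] substituted the short code into that analysis and reached $\exp((\log\log n)^{\Omega(1)})$ rounds.

Those two works handle more rounds and more problems than we do. Our contribution is a simpler proof. It works at a single scale and needs no UNIQUE GAMES solution, decoding of labelings, or geometric partition theorem.

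Recent preprints announce proofs of the Unique Games Conjecture and of optimal NP-hardness for MAXIMUM CUT [OAI26a, OAI26b]. We do not use them.

### Other LP and SDP Hierarchies

Without the vectors, Sherali-Adams gaps are known for polynomially many rounds [CMM09]. We make no claim about the stronger Lasserre hierarchy. Constant levels of that hierarchy are known to handle the Khot-Vishnoi MAXIMUM CUT instances [OZ13, DMN16].

## 2 Overview of Our Construction

### High level strategy

A vertex is an orbit of pairs of strings $(z,x)$ under a group that multiplies $z$ by a character and permutes the coordinates of $x$. An edge perturbs $z$ very slightly and applies $\rho$-correlated noise to $x$. Up to the details of the edge weights, this is the graph of [KV05, KKMO07], written as a quotient of a cube in the manner of Khot and Naor [KN06].

A cut of the quotient is an invariant function on the cube. Invariance spreads influence evenly over the coordinates of $x$, so Majority Is Stablest applies. As in [KV05], hypercontractivity controls the dependence on $z$.

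### One random cut

The cube itself has good cuts, namely the coordinates of $x$. Divide the cube into cells by reading a few random bits of $z$. In each cell, cut along an independent random coordinate of $x$, with a random sign. Finally, multiply by two more random bits of $z$. Call the resulting random cut $F$.

### SDP solution

The vector of an orbit is the normalized sum of $F$ over that orbit. The two extra bits put a squared Fourier coefficient into each covariance. Parseval's identity then controls the sum over the whole orbit.

### Sherali-Adams solution

Given $t$ orbits, choose representatives so that orbits which are close have close representatives, and evaluate $F$ on them. The choice hardly matters, because distant points almost always fall in different cells. The pair correlations match the inner products up to an exponentially small error.

### Correction step

Damping the moments by a small amount of noise absorbs all the errors at once and gives an exactly feasible solution.

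### Sources of the ideas

Aligning nearby orbits, and giving each cluster a random label and sign, are ideas of [KS09]. The cells are the bit-sampling hash of Indyk and Motwani [IM98]. The correction step is a Boolean form of the smoothing argument of Raghavendra and Steurer [RS09a, RS09b]. Section E uses correlated sampling [Bro97, KT02] and the duality between distortion and sparsest cuts [LLR95, AR98]. We prove each of these steps in the form needed. To our knowledge, deriving both parts of the solution from one random cut is new.

### Organization of the paper

Section 3 states the results and the two quoted theorems. Section A defines the vertex set, and Section B adds the edges and bounds the integral cuts. Section C builds an approximate solution. Section D makes it feasible and computes the MAXIMUM CUT gap. Section E treats SPARSEST CUT.

## 3 Preliminaries

Logarithms are to base 2. A cut of a finite set $V$ is a function $f:V\to\{-1,1\}$, and its cut metric is $d_f(u,v)=\mathbf 1[f(u)\ne f(v)]$. For functions $a,b$ on unordered pairs of distinct vertices, write $a\cdot b=\sum_{\{u,v\}}a(u,v)b(u,v)$.

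**Definition 1.** Let $\mathbf{wt}$ and $\mathbf{dem}$ be non-negative functions on pairs. MAXIMUM CUT asks for the maximum of $\mathbf{wt}\cdot d_f$. Non-uniform SPARSEST CUT asks for the minimum of $(\mathbf{wt}\cdot d_f)/(\mathbf{dem}\cdot d_f)$ over cuts with positive denominator.

The finite $\ell_1$ metrics are exactly the non-negative combinations of cut metrics. So a metric $d$ embeds into $\ell_1$ with distortion at most $\Lambda$ exactly when some such combination $\ell$ satisfies $d\le\ell\le\Lambda d$.

For a real function $g$ on the discrete cube with the uniform measure, the noise operator $T_\rho$ multiplies the Fourier coefficient $\hat g(J)$ by $\rho^{|J|}$. For $0\le\rho\le1$ it is an averaging operator. Put
$$\mathrm{Stab}_\rho(g)=\sum_J\rho^{|J|}\hat g(J)^2,\qquad \mathrm{Inf}_i(g)=\sum_{J\ni i}\hat g(J)^2.$$

**Theorem 1 (Hypercontractivity [Bon70]).** *For $s\ge2$ and every real function $g$ on the cube, $\|T_{1/\sqrt{s-1}}\,g\|_s\le\|g\|_2$.*

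**Theorem 2 (Majority Is Stablest [MOO10, Theorem 4.4]).** *There are absolute constants $C,\tau_0>0$ such that the following holds. Let $0<\tau\le\tau_0$, and let $g:\{-1,1\}^N\to[-1,1]$ have mean zero and all influences at most $\tau$. Then for $0\le\rho<1$,*
$$\mathrm{Stab}_\rho(g)\le\frac2\pi\arcsin\rho+\frac{C}{1-\rho}\cdot\frac{\log\log(1/\tau)}{\log(1/\tau)}.$$

This is the cited theorem applied to $(1+g)/2$.

### 3.1 Relaxations for MAXIMUM CUT and SPARSEST CUT

A *$t$-round solution* on $V$ consists of unit vectors $\{\mathbf w_u\}_{u\in V}$ and, for each $S\subseteq V$ with $|S|\le t$, a distribution $D(S)$ on $y\in\{-1,1\}^S$. It must satisfy
$$D(S)|_T=D(T)\quad(T\subseteq S),\qquad \mathrm E_{D(\{u,v\})}[y_uy_v]=\langle\mathbf w_u,\mathbf w_v\rangle\quad(u\ne v).$$
Its distance function is
$$d(u,v)=\tfrac12\big(1-\langle\mathbf w_u,\mathbf w_v\rangle\big)=\tfrac14\|\mathbf w_u-\mathbf w_v\|^2.$$

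The relaxation SDP-MC$(t)$ maximizes $\mathbf{wt}\cdot d$ over $t$-round solutions. The relaxation SDP-SC$(t)$ minimizes $\mathbf{wt}\cdot d$ subject to $\mathbf{dem}\cdot d=1$. These are the relaxations of [KS09]. We write $\mathsf{FRAC}$ for the optimum of the relaxation and $\mathsf{OPT}$ for the integral optimum.

**Local ℓ₁-Embeddability.** On a set $S$ of size at most $t$ we have $d=\mathrm E_{y\sim D(S)}[d_y]$, so $(S,d)$ embeds isometrically into $\ell_1$. If $t\ge3$ and the vectors are distinct, $d$ is therefore a metric of negative type.

### 3.2 Our Results

Let $\alpha_{GW}=\min_{-1\le\rho<1}\frac{\arccos(\rho)/\pi}{(1-\rho)/2}$. The minimum is attained at $\rho^*\approx-0.689$.

**Theorem 3.** *For every $\varepsilon>0$ and all sufficiently large $n$, there is a weighted MAXIMUM CUT instance on $n$ vertices such that, for $2\le t\le\frac12(\log\log n)^{1/6}$, the relaxation SDP-MC$(t)$ has*
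$$\mathsf{FRAC}/\mathsf{OPT}\ge\alpha_{GW}^{-1}-\varepsilon.$$

**Theorem 4.** *For all sufficiently large $n$, there is a non-uniform SPARSEST CUT instance on $n$ vertices such that, for $2\le t\le\frac12(\log\log n)^{1/6}$, the relaxation SDP-SC$(t)$ has*
$$\mathsf{OPT}/\mathsf{FRAC}\ge\Omega\big((\log\log n)^{1/12}\big).$$
*There is also an $n$-point negative type metric that needs distortion $\Omega((\log\log n)^{1/12})$ in $\ell_1$, and whose subsets of at most $\frac12(\log\log n)^{1/6}$ points embed isometrically into $\ell_1$.*

These statements imply Theorems 3 and 4 of [KS09].

## A The Vertex Set

From now on $t$ is a sufficiently large integer, and
$$N=2^{t^6},\qquad m=t^3,\qquad r=\frac1{2t},\qquad \eta=t^{-4},\qquad\gamma=1-\eta.$$

Let $A=\mathbb F_2^{t^6}$, with characters $\chi_a(i)=(-1)^{\sum_ka_ki_k}$, and let $X=\{-1,1\}^A\times\{-1,1\}^A$. The group $A$ acts freely on the points $p=(z,x)$ of $X$ by
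$$p^a=(z\chi_a,\;x^a),\qquad x^a(i)=x(i+a).$$
The vertex set $V$ is the set of orbits, so $|V|=4^N/N$. If $v$ is the orbit of $(z,x)$, then $-v$ denotes the orbit of $(z,-x)$.

For $p=(z,x)$ and $q=(z',x')$, define
$$\delta(p,q)=\Pr_{i\in A}[z(i)\ne z'(i)],\qquad\kappa(p,q)=\mathrm E_{i\in A}[x(i)x'(i)].$$
Both quantities are unchanged when the same $a$ acts on $p$ and $q$, and $\delta$ obeys the triangle inequality. The number $1-2\delta(p^a,q)$ is the Fourier coefficient of $zz'$ at $a$. Hence
$$\delta(p^a,p)=\tfrac12\quad(a\ne0),\qquad\qquad\sum_{a\in A}\big(1-2\delta(p^a,q)\big)^2=1.\tag{1}$$

### A.1 Good lifts

**Definition 2.** A *lift* of $S\subseteq V$ is a choice of a point $p_v\in v$ for each $v\in S$. The lift is *good* if $\delta(p_u^a,p_v)\ge r$ for all $u,v\in S$ and all $a\ne0$.

The restriction of a good lift to a subset is again good.

**Lemma 5.** *Every set $S$ of at most $t$ vertices has a good lift.*

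**Proof:** Join two orbits in $S$ if they contain points at distance $\delta<r$, and take a spanning forest of this graph. Lift each root arbitrarily. By the invariance of $\delta$, we can then lift each child to within $r$ of its parent's lift.

Suppose $\delta(p_u^a,p_v)<r$. Then $u$ and $v$ lie in the same tree, so $\delta(p_u,p_v)\le(t-1)r$. Thus $\delta(p_u^a,p_u)<tr=\frac12$, and (1) gives $a=0$. ∎

## B Construction of the MAXIMUM CUT Instance

For $-1<\rho<1$, sample a pair of points as follows. Choose $p=(z,x)$ uniformly. Obtain $q=(z',x')$ by flipping bits independently, so that
$$\mathrm E[z(i)z'(i)]=\gamma^2,\qquad\mathrm E[x(i)x'(i)]=\gamma^2\rho.$$
Let $\mathcal E_\rho$ be the distribution of the pair of orbits $(u,v)$ of $p$ and $q$. The instance $\mathcal I_\rho$ gives each unordered pair of distinct vertices its probability under $\mathcal E_\rho$ as weight. The outcomes with $u=v$ contribute nothing to either the integral or the relaxed objective.

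We regard a function $f$ on $V$ as an invariant function on $X$, and expand it as
$$f=\sum_{I,J\subseteq A}\hat f(I,J)\prod_{i\in I}z(i)\prod_{j\in J}x(j).$$
Then
$$Q_\rho(f):=\mathrm E_{\mathcal E_\rho}[f(u)f(v)]=\sum_{I,J}\gamma^{2|I|+2|J|}\rho^{|J|}\hat f(I,J)^2.\tag{2}$$
If $f$ is a cut, its weight is $(1-Q_\rho(f))/2$. Call $f$ *odd* if $f(-v)=-f(v)$ for all $v$.

**Theorem 6.** *If $f:V\to[-1,1]$ is odd and $0\le\rho<1$, then*
$$Q_\rho(f)\le\frac2\pi\arcsin\rho+O\!\left(\frac{\log t}{(1-\rho)t^2}\right),$$
*with an absolute implied constant.*

**Proof:** Let $g=T_\gamma f$, where the noise acts on all $2N$ coordinates, and let $g_z=g(z,\cdot)$. Each $g_z$ takes values in $[-1,1]$. It is odd in $x$, so it has mean zero. By (2),
$$Q_\rho(f)=\mathrm E_z[\mathrm{Stab}_\rho(g_z)].$$
We show that $M(z)=\max_i\mathrm{Inf}_i(g_z)$ is usually tiny.

For $i\in A$, let $h_i$ be the part of the expansion of $T_{\sqrt\gamma}f$ with $i\in J$. Then
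$$\mathrm{Inf}_i(g_z)=\mathrm E_x\big[(T_{\sqrt\gamma}h_i)(z,x)^2\big],\qquad\sum_i\|h_i\|_2^2\le\sum_{I,J}|J|\gamma^{|J|}\hat f(I,J)^2\le\frac1\eta,$$
because $k\gamma^k\le1+\gamma+\dots+\gamma^{k-1}\le1/\eta$.

The invariance of $f$ gives $|\hat f(I,J+a)|=|\hat f(I,J)|$ for every $a\in A$. So all the $h_i$ have the same norm, and $\|h_i\|_2^2\le1/(\eta N)$.

Put $s=1+1/\gamma$, so that $1-2/s=\eta/(2-\eta)\ge\eta/2$. By Jensen's inequality and Theorem 1,
$$\mathrm E_z[M(z)]\le\Big(\sum_i\mathrm E_z\big[\mathrm{Inf}_i(g_z)^{s/2}\big]\Big)^{2/s}\le\Big(\sum_i\|T_{\sqrt\gamma}h_i\|_s^s\Big)^{2/s}\le\frac{N^{2/s}}{\eta N}\le t^42^{-t^2/2}.$$

Take $\tau=2^{-t^2/4}$. By Markov's inequality, $M(z)>\tau$ for at most a $t^42^{-t^2/4}$ fraction of the strings $z$. For those $z$ use $\mathrm{Stab}_\rho(g_z)\le1$. For all other $z$ use Theorem 2. ∎

## C Construction of the Approximate Solution

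### C.1 A random cut of the cube

Choose $b_1,\dots,b_m,j,j'\in A$ uniformly and independently. The *cell* of a point $(z,x)$ is the string $(z(b_1),\dots,z(b_m))$. For every $C\in\{-1,1\}^m$, choose a sign $\omega_C\in\{-1,1\}$ and an index $i_C\in A$, again uniformly and independently. For $(z,x)$ in cell $C$, set
$$F(z,x)=\omega_C\,z(j)\,z(j')\,x(i_C).$$

Two points $p,q$ share a cell with probability $(1-\delta(p,q))^m$, and points in different cells receive independent signs. Therefore
$$R(p,q):=\mathrm E[F(p)F(q)]=\big(1-\delta(p,q)\big)^m\big(1-2\delta(p,q)\big)^2\kappa(p,q).\tag{3}$$

### C.2 Construction of the vectors

In the Euclidean space of random variables, with inner product $\langle Y,Z\rangle=\mathrm E[YZ]$, define
$$\mathbf G_u=\frac1{\sqrt N}\sum_{p\in u}F(p).$$
Since $R(p^a,q^a)=R(p,q)$, for any $p\in u$ and $q\in v$ we have
$$\langle\mathbf G_u,\mathbf G_v\rangle=\sum_{a\in A}R(p^a,q).\tag{4}$$
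When $p=q$, the terms with $a\ne0$ vanish by (1) and (3). So each $\mathbf G_u$ is a unit vector.

**Lemma 7.** *Let $p\in u$ and $q\in v$.*

1. *If $\delta(p^a,q)\ge r$ for all $a\ne0$, then $|\langle\mathbf G_u,\mathbf G_v\rangle-R(p,q)|\le e^{-rm}$.*
2. *In all cases, $|\langle\mathbf G_u,\mathbf G_v\rangle-\kappa(p,q)|\le(m+8)\,\delta(p,q)$.*

**Proof:** Write $\delta_a=\delta(p^a,q)$. By (3) and (4),
$$|\langle\mathbf G_u,\mathbf G_v\rangle-R(p,q)|\le\sum_{a\ne0}(1-\delta_a)^m(1-2\delta_a)^2.$$
Under the hypothesis of the first part, (1) bounds this sum by $(1-r)^m\le e^{-rm}$.

In general, (1) bounds it by $1-(1-2\delta_0)^2\le4\delta_0$. The second part follows, since
$$|R(p,q)-\kappa(p,q)|\le1-(1-\delta_0)^m(1-2\delta_0)^2\le(m+4)\delta_0.\qquad∎$$

### C.3 Construction of the local moments

**Lemma 8.** *Let $|T|\le t$, and let $(p_v)$ and $(q_v)$ be good lifts of $T$. Then*
$$\Big|\mathrm E\prod_{v\in T}F(p_v)-\mathrm E\prod_{v\in T}F(q_v)\Big|\le2t^2e^{-rm}.$$

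**Proof:** Write $q_v=p_v^{a_v}$, and consider a pair $u,v\in T$.

- If $a_u=a_v$, then $p_u,p_v$ share a cell exactly when $q_u,q_v$ do.
- If $a_u\ne a_v$, put $a=a_u+a_v\ne0$. Since both lifts are good,
$$\delta(q_u,q_v)=\delta(p_u^a,p_v)\ge r,\qquad\delta(p_u,p_v)=\delta(q_u^a,q_v)\ge r.$$

Except with probability $2\binom t2(1-r)^m\le t^2e^{-rm}$ over $b_1,\dots,b_m$, every pair of the second kind lies in different cells under both lifts. Fix such a choice of $b_1,\dots,b_m$, and fix $j,j'$. The cells then induce the same partition of $T$ under both lifts, and $a_v$ is constant on each part. Under either lift, different parts receive independent values.

Consider a part on which $a_v=a$, and write $p_v=(z_v,x_v)$. On this part,
$$F(p_v)=\omega\,z_v(j)z_v(j')\,x_v(i),\qquad F(q_v)=\omega'\chi_a(j+j')\,z_v(j)z_v(j')\,x_v(i'+a),$$
where $(\omega,i)$ and $(\omega',i')$ are each uniform on $\{-1,1\}\times A$. The pair $(\omega'\chi_a(j+j'),\,i'+a)$ is also uniform. So the two conditional laws coincide, and the exceptional event accounts for the stated error. ∎

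We now assign a number $c(T)$ to each $T\subseteq V$ with $|T|\le t$.

- For $T=\{u,v\}$ with $u\ne v$, let $c(T)=\langle\mathbf G_u,\mathbf G_v\rangle$.
- For every other $T$, fix one good lift and let $c(T)=\mathrm E\prod_{v\in T}F(p_v)$. In particular, $c(\emptyset)=1$.

Let $(p_v)$ be a good lift of a set $S$ with $|S|\le t$, and let $T\subseteq S$. Apply Lemma 7(1) if $|T|=2$ and Lemma 8 otherwise. Since $rm=t^2/2$ and $t$ is large,
$$\Big|c(T)-\mathrm E\prod_{v\in T}F(p_v)\Big|\le2t^2e^{-t^2/2}\le(2t)^{-t}.\tag{5}$$

## D Final Solution to SDP-MC(t)

### D.1 From approximate to exact feasibility

**Theorem 9.** *There is a $t$-round solution on $V$, with distinct vectors, whose distance function satisfies*
$$\Big|d(u,v)-\frac{1-\kappa(p,q)}2\Big|\le t^3\delta(p,q)+\frac1t\qquad\text{for all }u,v\in V,\ p\in u,\ q\in v.\tag{6}$$

**Proof:** Let $\theta=1-1/t$. For $|S|\le t$ and $y\in\{-1,1\}^S$, define
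$$D(S)(y)=2^{-|S|}\sum_{T\subseteq S}\theta^{|T|}c(T)\prod_{v\in T}y_v.$$

*Consistency.* Summing over $y_v$ cancels the terms with $v\in T$ and leaves $D(S\setminus\{v\})$. So the marginals agree, and the total mass is $c(\emptyset)=1$.

*Non-negativity.* Take a good lift $(p_v)$ of $S$, which exists by Lemma 5. Replace each $c(T)$ in the formula by $\mathrm E\prod_{v\in T}F(p_v)$. By (5), this changes the value by at most $(2t)^{-t}$. The new value is
$$\mathrm E\prod_{v\in S}\frac{1+\theta y_vF(p_v)}2\ge\Big(\frac{1-\theta}2\Big)^{|S|}\ge(2t)^{-t}.$$
Hence $D(S)(y)\ge0$.

*Vectors.* Let $\{\mathbf e_u\}_{u\in V}$ be orthonormal vectors orthogonal to all the $\mathbf G_v$. Define the distinct unit vectors
$$\mathbf w_u=\theta\,\mathbf G_u+\sqrt{1-\theta^2}\,\mathbf e_u.$$
For $u\ne v$,
$$\langle\mathbf w_u,\mathbf w_v\rangle=\theta^2c(\{u,v\})=\mathrm E_{D(\{u,v\})}[y_uy_v].$$
So the solution is feasible.

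For all $u,v$, the inner products $\langle\mathbf w_u,\mathbf w_v\rangle$ and $\langle\mathbf G_u,\mathbf G_v\rangle$ differ by at most $1-\theta^2\le2/t$. Now Lemma 7(2) gives (6), since $m+8\le2t^3$. ∎

For the pair $(p,q)$ that defines $\mathcal E_\rho$, we have $\mathrm E[\delta(p,q)]=(1-\gamma^2)/2\le t^{-4}$ and $\mathrm E[\kappa(p,q)]=\gamma^2\rho$. Averaging (6) gives
$$\Big|\mathrm E_{\mathcal E_\rho}[d(u,v)]-\frac{1-\rho}2\Big|\le\frac3t.\tag{7}$$

### D.2 Computation of the Integrality Gap

**Choice of $t$.** Given a large $n$, let $t$ be the largest integer with $t^6+1\le\log\log n$. Then $|V|\le n$ and $t=(1-o(1))(\log\log n)^{1/6}$.

To reach exactly $n$ vertices, add vertices that carry no weight or demand. Give each a new orthogonal unit vector, and an independent uniform sign in the local distributions. This preserves feasibility and all objective values, and it cannot decrease the distortion. A $t$-round solution is also a solution for fewer rounds. It therefore suffices to prove both theorems on $V$, for this $t$.

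**Proof of Theorem 3:** Take the instance $\mathcal I_{\rho^*}$. By (7),
$$\mathsf{FRAC}\ge\frac{1-\rho^*}2-\frac3t.$$

Let $f$ be any cut, and let $f^{\rm odd}(v)=(f(v)-f(-v))/2$. This function is odd and takes values in $[-1,1]$. Its expansion consists of the terms of $f$ with $|J|$ odd. The terms of (2) with $|J|$ even are non-negative, and $\rho^*<0$. So Theorem 6 gives
$$Q_{\rho^*}(f)\ge-Q_{|\rho^*|}(f^{\rm odd})\ge-\frac2\pi\arcsin|\rho^*|-o(1).$$
Therefore
$$\mathsf{OPT}\le\frac12+\frac1\pi\arcsin|\rho^*|+o(1)=\frac{\arccos\rho^*}\pi+o(1),$$
and $\mathsf{FRAC}/\mathsf{OPT}\ge\alpha_{GW}^{-1}-o(1)$. ∎

## E Integrality Gap for SPARSEST CUT

Keep the solution of Theorem 9 and its metric $d$, and take $\rho=1-1/t$. By (6) and (7),
$$d(v,-v)\ge\frac12\ \text{ for all }v,\qquad\qquad\mathrm E_{\mathcal E_\rho}[d(u,v)]\le\frac4t.\tag{8}$$
On the other hand, $\arccos(1-1/t)\ge\sqrt{2/t}$. So by Theorem 6, every odd cut $f$ satisfies
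$$\Pr_{\mathcal E_\rho}[f(u)\ne f(v)]\ge\frac{\arccos\rho}\pi-O\Big(\frac{\log t}t\Big)\ge\frac1{3\sqrt t}.\tag{9}$$

**Lemma 10.** *If a non-negative combination $\ell$ of cut metrics on $V$ satisfies $d\le\ell\le\Lambda d$, then $\Lambda\ge\sqrt t/48$.*

**Proof:** Draw independent cuts $f_1,f_2,\dots$, with probabilities proportional to their coefficients in $\ell$. Define $f(v)=f_k(v)$, where $f_k$ is the first cut that separates $v$ from $-v$. Such a cut exists almost surely, because $\ell(v,-v)>0$. The random cut $f$ is odd.

Fix $u,v$, and consider the first cut that separates at least one of the pairs $\{u,-u\}$ and $\{v,-v\}$. Suppose it separates neither $u$ from $v$ nor $-u$ from $-v$. Then it separates both $\{u,-u\}$ and $\{v,-v\}$, and $f(u)=f(v)$.

The cuts that separate at least one of $\{u,-u\}$ and $\{v,-v\}$ have total coefficient at least $\ell(u,-u)\ge\frac12$. Hence
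$$\Pr[f(u)\ne f(v)]\le\frac{\ell(u,v)+\ell(-u,-v)}{\ell(u,-u)}\le2\Lambda\big(d(u,v)+d(-u,-v)\big).$$

Average over $(u,v)\sim\mathcal E_\rho$, noting that $(-u,-v)$ has the same distribution. By (8) and (9), we get $1/(3\sqrt t)\le16\Lambda/t$. ∎

**Proof of Theorem 4:** By Section 3.1, $d$ is a negative type metric whose $t$-point subsets embed isometrically into $\ell_1$. By Lemma 10, its distortion is at least $\sqrt t/48=\Omega((\log\log n)^{1/12})$. This proves the statement about metrics.

For the gap, let $\Lambda=\sqrt t/50>1$. By Lemma 10, the compact box $\{\ell:d\le\ell\le\Lambda d\}$ is disjoint from the closed convex cone generated by the cut metrics. So there is a function $\phi$ on pairs with $\phi\cdot d_f\ge0$ for every cut $f$, and $\phi\cdot\ell<0$ for every $\ell$ in the box.

Let $\mathbf{wt}$ and $\mathbf{dem}$ be the positive and negative parts of $\phi$. The first inequality says that $\mathsf{OPT}\ge1$.

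Apply the second inequality to the $\ell$ that equals $\Lambda d$ where $\phi>0$ and equals $d$ elsewhere. This gives
$$\Lambda\,(\mathbf{wt}\cdot d)<\mathbf{dem}\cdot d.$$
Rescale $\phi$ so that $\mathbf{dem}\cdot d=1$. The solution of Theorem 9 is then feasible for SDP-SC$(t)$, with value less than $1/\Lambda$. Hence
$$\mathsf{OPT}/\mathsf{FRAC}\ge\sqrt t/50=\Omega\big((\log\log n)^{1/12}\big).\qquad∎$$
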